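# Denoising with Optimal Transport Maps at a Mismatched Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport (OT) map from noisy to clean data is used as a denoiser because it needs no paired samples and moves its input as little as possible on average. We determine how badly it can fail when the noise level changes. We take the exact map for the quadratic cost and Gaussian noise of level $\sigma$ in $\mathbb R^D$, apply it at level $\kappa\sigma$ for a fixed $\kappa>0$, and consider the worst clean distribution. At $\kappa=1$ the mean squared error is at most $4\sigma^2D$. For every $\kappa>1$ and $D\ge2$, we show that it is unbounded. For data in the unit ball and fixed $D\geq 2$, it is $\sigma^{2/\kappa^2+o(1)}$ as $\sigma\to0$. As $D$ grows, even the typical error can be exponentially large, and we find the exact exponent. Cleaner inputs can also hurt: for $\kappa<1$ the worst mean squared error has order $\sigma^2D^2/\log D$ as $D\to\infty$. Posterior sampling has mean squared error $O(\sigma^2D)$ in all these cases. All the lower bounds come from one construction.

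## 1 Introduction

Optimal transport became popular in generative modeling as a loss function (Arjovsky et al., 2017). Rout et al. (2022) showed that the OT map can be fitted in pixel space and used as the model. One of their applications is unpaired denoising, where the map sends noisy images to clean ones. Their reason for choosing the optimal map is that a restored image should stay near its input. In their Appendix B.4, they also apply a map fitted at noise level $0.3$ to levels from $0.1$ to $0.4$.

Two questions arise about such a denoiser. The first is **how close the fitted network is to the OT map**. Rout et al. bound this distance by duality gaps when the fitted potential is strongly convex. The second is **how well the OT map itself restores its input**. This question remains after training is solved perfectly, and it is the subject of our paper.

Optimality bounds the mean squared error at the training noise level. One might hope that Gaussian noise and the convex structure of the map give more, such as light error tails or tolerance to slightly stronger noise. We show that in the worst case they give neither.

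**Our contributions are the following.**

1. In each dimension $D\ge2$, Chebyshev's bound on the error tail has the right order at the training level. At any higher level the mean squared error is unbounded over clean distributions. We find its exponent for data in the unit ball (§4.1).
2. For a fixed ratio of noise levels and large $D$, we find the largest possible typical error. It is exponential in $D$ for noisier inputs (§4.2) and of order $\sigma D/\sqrt{\log D}$ for cleaner ones (§4.3).
3. Posterior sampling has none of these failures. In dimension one, the OT map has bounded mean squared error at every level (§4.4).

The examples are built in §5. They are designed to be worst cases and are not models of natural images.

**Notations.** We write $Z$ for a standard Gaussian vector, $\bar\Phi$ for the standard normal upper tail, $\|\cdot\|$ for the Euclidean norm and $e_1$ for the first basis vector. The set $\mathcal P$ consists of the distributions on $\mathbb R^D$ with finite second moment. Its subset $\mathcal P(\Delta)$ consists of those supported in the centered ball of radius $\Delta$. Positive constants $c,C$ may change between lines and never depend on $\sigma$, $\Delta$ or the distribution.

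## 2 Background on Optimal Transport Denoisers

**The OT map.** Let $Y\sim\nu\in\mathcal P$ be a clean sample, independent of $Z$, and let $\mu$ be the law of $X=Y+\sigma Z$. Since $\mu$ has a density, there is a unique map $T^*$ that minimizes $\mathbb E\|T(X)-X\|^2$ subject to $T_\#\mu=\nu$. It is also optimal among all couplings, and it is the only gradient of a convex function that pushes $\mu$ to $\nu$ (Brenier, 1991; Villani, 2008). The density of $\mu$ is positive, so this convex function is finite on $\mathbb R^D$ and $T^*$ is determined Lebesgue almost everywhere.

**The error.** For $\kappa>0$, the error of this same map at noise level $\kappa\sigma$ is
$$\mathcal E_\kappa=\|T^*(Y+\kappa\sigma Z)-Y\|.$$
The pair $(X,Y)$ is a coupling of $\mu$ and $\nu$, so $\mathbb E\|T^*(X)-X\|^2\le\sigma^2D$. By the triangle inequality,
$$\mathbb E\,\mathcal E_1^2\le4\sigma^2D.\tag{1}$$

**Potentials.** A continuous potential $v$ on a compact set $S$ defines the map
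$$T_v(x)\in\operatorname*{arg\,min}_{y\in S}\Big\{\tfrac12\|x-y\|^2-v(y)\Big\}.\tag{2}$$
This is the inner problem of Rout et al., with their $\psi=\frac12\|\cdot\|^2-v$. For the input $y+\zeta$, a point $y'\ne y$ does at least as well as $y$ in (2) exactly when
$$\Big\langle\zeta,\frac{y'-y}{\|y'-y\|}\Big\rangle\ \ge\ \tau(y,y'):=\frac{\|y'-y\|}2-\frac{v(y')-v(y)}{\|y'-y\|}.\tag{3}$$

## 3 Optimal Transport in Denoising

**Transport from the noisy distribution.** Rout et al. (2022) fit $T^*$ by a saddle point method, and Wang et al. (2023) also train unpaired denoisers by minimizing transport cost. Liang (2025a,b) approximates $T^*$ using derivatives of the noisy density. Chu et al. (2026) study when the saddle point method recovers the OT map. These works mainly concern how to find the map. We take it as given.

**Transport from the posterior mean.** A different denoiser first takes the posterior mean and then transports its law to $\nu$ (Freirich et al., 2021; García Trillos & Sen, 2023; Jaffe et al., 2025). Our lower bounds do not concern that denoiser.

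**Robustness.** Mohan et al. (2020) observe that trained convolutional denoisers can fail outside their training range of noise. Ohayon et al. (2024) prove that a deterministic restoration map needs a large Lipschitz constant to reproduce the joint law of clean and degraded data in an ill-posed problem. The OT map reproduces only the clean marginal, so their result does not settle our question. Balakrishnan (2026) derives statistical lower bounds from the instability of OT maps under changes of the target. In our setting the map is fixed and its input changes. We know of no earlier worst-case analysis of $\mathcal E_\kappa$ for $\kappa\ne1$.

## 4 Worst-Case Errors of the Optimal Map

### 4.1 Equal or Stronger Noise in Fixed Dimension

**Theorem 4.1.** *Fix $D\ge2$ and $\kappa\ge1$.*

*(a) There is an absolute constant $c>0$ such that, for all $t\ge1$,*
$$\frac c{t^2}\le\sup_{\nu\in\mathcal P}\mathbb P(\mathcal E_1\ge t\sigma)\le\frac{4D}{t^2}.$$

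*(b) As $t\to\infty$,*
$$\sup_{\nu\in\mathcal P}\mathbb P(\mathcal E_\kappa\ge t\sigma)=t^{-2/\kappa^2+o(1)}.$$
*In particular, $\sup_{\nu\in\mathcal P}\mathbb E\,\mathcal E_\kappa^2=\infty$ if $\kappa>1$.*

*(c) As $\sigma\to0$,*
$$\sup_{\nu\in\mathcal P(1)}\mathbb E\,\mathcal E_\kappa^2=\sigma^{2/\kappa^2+o(1)}.$$

*The lower bounds hold already for finitely supported distributions.*

The proof is in Appendix A.5. As an example, raising the noise by a third changes the worst rate in (c) from $\sigma^2$ to $\sigma^{9/8}$.

Part (a) also limits how close the output must be to the input. For every $p>2$ it gives
$$\sup_{\nu\in\mathcal P}\mathbb E\|T^*(X)-X\|^p=\infty,$$
although the coupling $(X,Y)$ of the same two distributions has Gaussian displacement.

**Relation to previous works.** Bouchitté et al. (2007) bound the largest displacement by the transport cost when the source density is bounded below on a bounded convex domain. Part (a) shows that Gaussian smoothing cannot replace that assumption, even for moments just above the second.

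### 4.2 Stronger Noise in High Dimension

The large errors in Theorem 4.1 are rare. In high dimension they can occur for almost all inputs. Put
$$I(\kappa)=\frac{\kappa^2-1}2-\log\kappa.$$
This is the Kullback–Leibler divergence of $\mathcal N(0,\kappa^2)$ from $\mathcal N(0,1)$.

**Theorem 4.2.** *Fix $\kappa>1$ and $\gamma>0$.*

*(a) If $\gamma<I(\kappa)$, there are $c,C>0$, depending only on $\kappa,\gamma$, with the following property. Whenever $D\ge C$ and $C\sigma^2D\le\Delta^2\le\sigma^2e^{\gamma D}$, some $\nu\in\mathcal P(\Delta)$ satisfies*
$$\mathbb P(\mathcal E_\kappa\ge c\Delta)\ge1-e^{-cD}.$$

*(b) If $\gamma>I(\kappa)$, then $\sup_{\nu\in\mathcal P}\mathbb P(\mathcal E_\kappa^2\ge\sigma^2e^{\gamma D})\to0$ as $D\to\infty$.*

The proof is in Appendix A.6.

**Relation to previous works.** The upper bounds in Theorems 4.1 and 4.2 use only (1) and the standard change of measure from hypothesis testing. They hold for any denoiser that satisfies (1) and takes values in the support of $\nu$. The new part is that OT maps attain these exponents.

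### 4.3 Weaker Noise in High Dimension

For cleaner inputs, convexity does limit the error. The limit is almost $D$ times larger than (1).

**Theorem 4.3.** *Fix $0<\kappa<1$.*

*(a) There is an absolute constant $C_0$ such that, for all $D\ge1$ and $\nu\in\mathcal P$,*
$$\mathbb E\,\mathcal E_\kappa^2\le\frac{C_0D}{\log(2D)}\,\mathbb E\,\mathcal E_1^2.$$

*(b) There are $c,C>0$, depending only on $\kappa$, with the following property. Whenever $D\ge C$ and $C\sigma^2D\le\Delta^2\le\sigma^2D^2/\log D$, some $\nu\in\mathcal P(\Delta)$ satisfies*
$$\mathbb P(\mathcal E_\kappa\ge c\Delta)\ge1-1/D.$$

*Consequently, $\sup_{\nu\in\mathcal P}\mathbb E\,\mathcal E_\kappa^2=\Theta_\kappa(\sigma^2D^2/\log D)$ as $D\to\infty$.*

The proof is in Appendix A.7.

To read Theorems 4.2 and 4.3 on the scale of images, take $\Delta=\sqrt D$, so that the mean squared pixel value is at most one. Fix $\kappa\ne1$ and a sufficiently small $\sigma$. For all large $D$, there is then a distribution whose mean squared error per pixel is at most $4\sigma^2$ at level $\sigma$. At level $\kappa\sigma$ it is at least a constant that does not depend on $\sigma$.

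### 4.4 Two Stable Cases

Given an input $x$, *posterior sampling at level $\sigma$* draws $\widehat Y$ from the law proportional to $e^{-\|x-y\|^2/(2\sigma^2)}\,d\nu(y)$. Like $T^*$, it turns $\mu$ into $\nu$ exactly.

**Proposition 4.4.** *Let $\nu\in\mathcal P$ and $\kappa>0$.*

*(a) Posterior sampling at level $\sigma$, applied to $Y+\kappa\sigma Z$, satisfies*
$$\mathbb E\exp\Big(\frac{\|\widehat Y-Y\|^2}{8\sigma^2}-\frac32\kappa^2\|Z\|^2\Big)\le e^{3D},\qquad \mathbb E\|\widehat Y-Y\|^2\le(12\kappa^2+24)\,\sigma^2D.$$

*(b) If $D=1$, then $\mathbb E\,\mathcal E_\kappa^2\le C(1+\kappa^2)\sigma^2$ for an absolute constant $C$.*

The proof is in Appendix A.8.

**Relation to previous works.** The posterior coupling is the entropic OT plan for the cost $\frac12\|x-y\|^2$ with regularization $\sigma^2$. See Rigollet & Weed (2018) for the link between entropic OT and deconvolution. Thus this amount of entropic regularization removes the failures above.

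## 5 Construction of the Examples

By scaling, we take $\sigma=1$ in this section and in the appendix.

### 5.1 Choosing the Map First

Instead of computing the OT map of a given distribution, we choose a map and find a distribution for which it is optimal. Consider the Markov chain that repeatedly adds noise and denoises:
$$Y_{t+1}=T_v(Y_t+Z_t),\qquad Z_t\text{ independent standard Gaussian}.\tag{4}$$

**Lemma 5.1.** *The minimizer in (2) is unique for almost every $x$. If $\nu$ is invariant for (4), then $T_v$ is the OT map from $\nu*\mathcal N(0,I_D)$ to $\nu$.*

The proof is in Appendix A.1.

By (3), a modest perturbation can make the map jump a large distance $g$ only if $v$ rises by about $g^2/2$ across the jump. To keep mass at the starting point, the chain must then bring it back, toward *lower* values of $v$. We arrange this with a path along which $v$ decreases by a bounded amount per step. The path needs about $g^2$ steps, and we fold it into a region of diameter close to $g$.

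### 5.2 The Return Path

For the rest of this section, fix either $d=3$ and $\theta=0$, or $d=2$ and any $\theta>0$. Constants may depend on this choice.

**Lemma 5.2.** *There are integers $m,K\ge2$ with the following property. For every $A\ge1$ and $G=m^k$, $k\ge1$, there is a self-avoiding nearest-neighbor path $z_0,\dots,z_L$ in $\mathbb Z^d$ such that:*

1. *$z_0=0$, $z_L=Ge_1$, and the polygonal line avoids the open ball with diameter $[z_0,z_L]$;*
2. *$AG^2\le L\le(2A+9)G^2$ and $\max_i\|z_i\|\le(A+5)G^{1+\theta}$;*
3. *if $\|z_i-z_j\|<G$, then $|i-j|\le K\|z_i-z_j\|^2$.*

**Lemma 5.3.** *Fix $\varepsilon\in(0,1)$. There are a constant $C$ and an increasing geometric progression of numbers $g$ with the following property. For each $g$, there is a finite set $S\subset\mathbb R^d$ that contains $0$ and $p=ge_1$, avoids the open ball with diameter $[0,p]$, and lies within distance $Cg^{1+\theta}$ of $0$. For every $W\in[0,(1-\varepsilon)g^2/2]$, there is a potential $v$ on $S$, depending continuously on $W$, such that:*

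1. *$v(0)=0$ and $v(p)=W=\max_Sv$;*
2. *$T_v(x)=0$ for $\|x\|\le1$;*
3. *from every state, the chain (4) reaches $0$ in expected time at most $Cg^2$.*

The proofs are in Appendices A.2 and A.3.

**Relation to previous works.** Bengio et al. (2013) use the invariant law of a noising and denoising chain to turn a denoiser into a generative model. The drift in Lemma 5.3 is in the spirit of the ratchets of Büttiker (1987) and Landauer (1988), where noise with a position-dependent effect produces a net current. The folding in Lemma 5.2 is a standard snowflake construction (Assouad, 1983). Using a fractal arc to accumulate a large change in a locally almost constant function goes back to Whitney (1935).

### 5.3 Placing the Main Component

We now put a component $H$ in the gap between $0$ and $p$. Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^n$. Let $\mathbb S_\rho$ be the centered sphere of radius $\rho$ in $\mathbb R^n$, with $\mathbb S_0=\{0\}$. When $n=0$, only radius zero is allowed. Giving the path and $H$ different radii makes the map respond to $\|x''\|$, which reveals the noise level.

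**Proposition 5.4.** *Fix $B\ge1$. There are a constant $C$ and an increasing geometric progression $\mathcal G\subset[3,\infty)$, depending only on $d,\theta,B$, with the following property. Let $\ell\in\mathcal G$, $n\ge0$, $\rho,\rho'\ge0$ and $s\in\mathbb R$ satisfy*
$$\rho(\rho+2\sqrt n)+|s|\le B\ell^2.\tag{5}$$
*Then there is $\nu\in\mathcal P(C\ell^{1+\theta}+\rho')$ on $\mathbb R^{d+n}$ whose support consists of a set $H=\{q\}\times\mathbb S_{\rho'}$ and points at distance at least $\ell$ from $H$. For almost every $x=(q+\zeta,x'')$, its OT map satisfies*
$$T^*(x)\in H\quad\text{if }\ \|\zeta\|\le\ell\ \text{ and }\ \ell\|\zeta\|+(\rho-\rho')\|x''\|<s,\tag{6}$$
$$T^*(x)\notin H\quad\text{if }\ \ell\zeta_1+(\rho-\rho')\|x''\|>s.\tag{7}$$
*The exit probability $\pi=\mathbb P(T^*(y+Z)\notin H)$ is the same for all $y\in H$ and is continuous in $s$. Moreover,*
$$\nu(H)\ge\frac1{1+C\ell^2\pi}.\tag{8}$$
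*If $\rho=\rho'=0$, then $\nu$ is finitely supported.*

The proof is in Appendix A.4. Each lower bound in §4 uses parameters for which leaving $H$ is rare at the training level. Then (8) keeps mass on $H$, while (7) forces errors of size at least $\ell$ at the test level.

## 6 Conclusion

The bound (1) is the basic guarantee for denoising with the exact OT map. For $D\ge2$ and general clean distributions, it extends neither to higher moments nor to any stronger noise. It extends to weaker noise with a loss of order $D/\log D$, and this loss is necessary. Better guarantees for the method of Rout et al. therefore need assumptions on the data, restrictions on the map, or a different objective.

**Limitations.** Our distributions depend on $\sigma$, and in Theorems 4.2 and 4.3 also on $\kappa$. The constants are very large, and we do not track them as $\kappa\to1$. The results concern the exact map. A network that approximates it on training inputs may behave differently at other noise levels, so the results do not contradict the experiments of Rout et al. We do not treat other costs or training on a mixture of noise levels.

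**Potential impact.** Zero duality gaps and a perfect match of the output distribution do not certify a denoiser at nearby noise levels. These levels, including lower ones, should be tested directly.

## A Proofs

### A.1 Proof of Lemma 5.1

The function
$$\phi(x)=\max_{y\in S}\{\langle x,y\rangle-\tfrac12\|y\|^2+v(y)\}$$
is finite and convex, and every minimizer in (2) is a subgradient of $\phi$ at $x$. Hence the minimizer is unique and equals $\nabla\phi(x)$ for almost every $x$. Invariance says that $\nabla\phi$ pushes $\nu*\mathcal N(0,I_D)$ to $\nu$. By Brenier's theorem it is the OT map. ∎

### A.2 Proof of Lemma 5.2

The *spindle* of a segment is the union of the perpendicular discs centered on it, where each radius is half the distance from the center to the nearer endpoint. The spindle of a unit edge lies within distance $1/4$ of that edge. So the spindles of two lattice edges with no common endpoint are at least $1/2$ apart. The spindles of distinct edges with a common endpoint meet only there, since $\arctan(1/2)<\pi/4$.

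**The pattern.** Let $m$ be a multiple of $12$. Let $\omega$ be a self-avoiding path with $h$ edges in $\{0,\dots,m/12\}^{d-1}$, starting at $0$. Define a path from $0$ to $me_1$ as follows:

1. Take $m/3$ steps along $e_1$.
2. Repeat $m/6$ times: follow $\omega$ in the other coordinates, step along $e_1$, follow $\omega$ backward, and step along $e_1$.
3. Take $m/3$ steps along $e_1$.

This path is self-avoiding and has $N=m+hm/3$ edges.

The spindles of its edges lie in the spindle of $[0,me_1]$. This is immediate for edges on the axis. The other spindles have first coordinate in $[m/3-1/4,\,2m/3+1/4]$, and their distance from the axis is at most $\sqrt2m/12+1/4\le m/6-1/8$.

For $d=2$, take $h=m/12$ and choose $m$ with $m^\theta\ge36$. For $d=3$, take $m=432$ and $h=3(m-1)=1293$. This is possible by traversing the $37\times37$ grid row by row, and it gives $N=m^2$. In both cases,
$$16\le N\le m^2,\qquad m^2/N\le m^\theta.$$

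**The path.** Put $J=\lceil A(m^2/N)^k\rceil+1$. In the first two coordinates, take the base path
$$(0,0)\to(-1,0)\to(-1,J)\to(2,J)\to(2,0)\to(1,0),$$
which has $2J+5$ unit edges. Dilate it by $m$ and replace each edge by a lattice copy of the pattern. Do this $k$ times in total.

Each copy stays in the spindle of the edge it replaces, so every stage is self-avoiding. The spindles of the base path avoid the open ball with diameter $[0,e_1]$, which gives property 1. Property 2 follows from $L=(2J+5)N^k$ and $\|z_i\|\le(J+3)G$.

**Separation.** For $0\le t\le k$, the path splits into blocks of $N^t$ steps. They lie in the spindles of successive edges of a self-avoiding path in $m^t\mathbb Z^d$. Thus $|i-j|>2N^t$ implies $\|z_i-z_j\|\ge m^t/2$. If $2N^t<|i-j|\le2N^{t+1}$, it follows that
$$|i-j|\le2Nm^{2t}\le8N\|z_i-z_j\|^2.$$
The same final bound is immediate when $|i-j|\le2$.

It remains to consider $|i-j|>2N^{k+1}\ge32N^k$. The two points then come from base edges whose indices differ by at least $31$. Such edges are at distance at least $2$, unless they are the first and the last. The spindles of those two are separated by the slab $0<x_1<1$. In either case $\|z_i-z_j\|\ge G$. This proves property 3 with $K=8N$. ∎

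### A.3 Proof of Lemma 5.3

Let $a\ge5$ be a constant to be fixed below. Apply Lemma 5.2 with $A=13a^2K$. Put $g=5aG$ and $\lambda=W/L$, so that $0\le\lambda\le1/K$. The set $S$ and the potential are
$$P_i=5az_i,\qquad v(P_i)=\lambda i\qquad(0\le i\le L),$$
$$U_i=P_i+a(z_{i+1}-z_i),\qquad v(U_i)=\lambda i-a^2/2\qquad(0\le i<L).$$
Property 1 and the geometric claims follow directly. Until $a$ is fixed, $c,C$ do not depend on it. The notation $o(1)$ refers to $g\to\infty$ with $a$ fixed, uniformly in the state and in $W$.

For an input $y+Z$, call $y'\ne y$ a *rival* if it does at least as well as $y$ in (2). By (3), this has probability $\bar\Phi(\tau(y,y'))$. The chain can move only to a rival. If there is exactly one rival, it moves there almost surely.

**The main transitions.** Direct calculation gives
$$\tau(P_i,U_i)=a,\qquad\tau(U_i,P_i)=0,\qquad\tau(P_i,U_{i-1})=\frac{17a}8+\frac\lambda{4a}.\tag{9}$$
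Put $\alpha=\frac12(17a/8)^2$ and $\beta=\frac12(15a/8)^2$. Then
$$\alpha=\beta+a^2/2<2.3a^2.$$

**The other transitions.** Let $y\in\{P_i,U_i\}$ and $y'\in\{P_j,U_j\}$ with $j\ne i$, and put $r=\|z_i-z_j\|$. Give this pair the weight $(|i-j|+1)\bar\Phi(\tau(y,y'))$. When $r<G$, Lemma 5.2 gives $|i-j|\le Kr^2$ and $\lambda|i-j|\le r^2$. For fixed $y$ there are four cases.

*Case $r\ge G$.* Here $\|y-y'\|\ge g-2a$ and $v(y')-v(y)\le(1-\varepsilon)g^2/2+a^2/2$. So $\tau\ge\varepsilon g/4$ for large $g$. Since $L=O(g^2)$, the total weight is $o(1)$.

*Case $\sqrt2\le r<G$.* Here $\|y-y'\|\ge(5r-2)a\ge3.58ar$, so
$$\tau\ge1.79ar-\frac{a^2/2+r^2}{3.58ar}\ge1.7ar.$$
The $z_j$ are distinct lattice points. Summing over $\mathbb Z^d$ bounds the total weight by $Ce^{-2.88a^2}$.

*Case $r=1$, $y=P_i$ and $y'\ne U_{i-1}$.* The vector $U_j-P_j$ points toward $P_i$ only when $j=i-1$. Hence $\|y-y'\|\ge5a$. Also $v(y')-v(y)\le1$, so $\tau\ge2.4a$. The total weight is at most $Ce^{-2.88a^2}$.

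*Case $r=1$ and $y=U_i$.* We cannot have both $z_{i+1}=z_j$ and $z_{j+1}=z_i$. Hence $\|y-y'\|\ge4a$, and
$$\tau\ge2a-\frac{a^2/2+1}{4a}=\frac{15a}8-\frac1{4a}.$$
The total weight is at most $Ca^{-1}e^{-\beta}$.

These estimates also give $\tau(P_0,y')>1$ for all $y'\ne P_0$ when $g$ is large. This proves property 2.

**The drift.** Set $\eta=a^{-1/2}e^{-\beta}$, and define $V(P_i)=i$ and $V(U_i)=i+\eta$. The weight of a pair bounds both the probability that $y'$ is a rival and the contribution of that transition to the expected change of $V$. We use $\bar\Phi(t)\asymp t^{-1}e^{-t^2/2}$ for $t\ge1$.

Start at $P_i$ with $i\ge1$. The directions to $U_{i-1}$ and $U_i$ are orthogonal or opposite. So, with probability at least
$$\tfrac12\bar\Phi(\tau(P_i,U_{i-1}))\ge ca^{-1}e^{-\alpha},$$
the point $U_{i-1}$ is a rival and $U_i$ is not. This also holds for $i=L$, where $U_i$ is absent. A move to $U_{i-1}$ lowers $V$ by $1-\eta\ge1/2$. Moves to $U_i$ contribute at most $\eta\bar\Phi(a)\le a^{-3/2}e^{-\alpha}$. The expected change of $V$ is therefore at most
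$$-ca^{-1}e^{-\alpha}+a^{-3/2}e^{-\alpha}+Ce^{-2.88a^2}+o(1).$$

Start at $U_i$. By (9), $P_i$ is a rival with probability $1/2$. The expected change of $V$ is at most
$$-\tfrac12a^{-1/2}e^{-\beta}+Ca^{-1}e^{-\beta}+o(1).$$

Fix $a$ so large that both expressions are negative without their $o(1)$ terms. Then there is $\delta>0$ such that, for all large $g$, the expected change is at most $-\delta$ at every state except $P_0$. Since $0\le V\le L$, optional stopping bounds the expected hitting time of $P_0$ by $L/\delta=O(g^2)$. Discarding finitely many terms of the progression $g=5am^k$ completes the proof. ∎

### A.4 Proof of Proposition 5.4

**The map.** Apply Lemma 5.3 with $\varepsilon=1/(4B)$, and let $\mathcal G$ consist of the values $\ell=g/(4B)$ that are at least $3$. Put
$$q=p-\ell e_1,\qquad b=\tfrac12\|q\|^2+\rho(\rho+2\sqrt n),\qquad W=b+\tfrac12\ell^2-s.$$
By (5), $W$ differs from $\frac12g^2-4B\ell^2+\ell^2$ by at most $B\ell^2$. Hence
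$$0\le W\le\tfrac12g^2-2B\ell^2=(1-\varepsilon)g^2/2,$$
and the lemma supplies $S$ and $v$ for this $W$. Since $S$ avoids the open ball with diameter $[0,p]$, its distance from $q$ is exactly $\ell$.

Consider (2) on the compact set $(S\times\mathbb S_\rho)\cup H$. On the first part, use the potential $v$ of the $\mathbb R^d$ coordinate. On $H$, use a constant. Call the resulting map $T$, and write
$$F(x')=\min_{y\in S}\{\tfrac12\|x'-y\|^2-v(y)\}.$$
Minimizing over the two spheres shows that the constant can be chosen so that, apart from ties,
$$T(x)\in H\iff\tfrac12\|x'-q\|^2-F(x')+(\rho-\rho')\|x''\|<b.\tag{10}$$
When $T(x)\notin H$, its $\mathbb R^d$ coordinate is $T_v(x')$.

Testing $y=p$ gives $F(q+\zeta)\le\frac12\|\zeta-\ell e_1\|^2-W$. If $\|\zeta\|\le\ell$, the bound $v\le W$ gives $F(q+\zeta)\ge\frac12(\ell-\|\zeta\|)^2-W$. Therefore
$$\ell\zeta_1+b-s\ \le\ \tfrac12\|\zeta\|^2-F(q+\zeta)\ \le\ \ell\|\zeta\|+b-s,$$
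where only the right inequality needs $\|\zeta\|\le\ell$. With (10), this proves (6) and (7) for $T$.

**The distribution.** Label each point of $(S\times\mathbb S_\rho)\cup H$ by its $\mathbb R^d$ coordinate. By rotational symmetry, the labels of the chain $Y_{t+1}=T(Y_t+Z_t)$ form a Markov chain on the finite set $S\cup\{q\}$. Take an invariant law of the labels and, given the label, use the uniform law on its sphere.

The resulting $\nu$ is invariant for the full chain, because $T$ commutes almost everywhere with orthogonal maps of $\mathbb R^n$. By Lemma 5.1, $T=T^*$. The claims about the support follow from Lemma 5.3 and $\rho\le\sqrt B\,\ell$. Symmetry shows that $\pi$ does not depend on $y\in H$. It is continuous in $s$ because $F$ is continuous in $s$ and ties have probability zero.

**The mass of $H$.** Start from label $0$ and write $Z=(Z',Z'')$. Consider the event
$$\|Z'\|\le1,\qquad Z'_1>0,\qquad\|Z''\|\le2\sqrt n.$$
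Its probability is at least some $c_0>0$ that does not depend on $n$. On this event $F(Z')=\frac12\|Z'\|^2$, by property 2 of Lemma 5.3. The left side of the inequality in (10) is then at most $b-\langle Z',q\rangle<b$, so the chain enters $H$.

Until it enters $H$, the label follows the chain of Lemma 5.3 driven by the same noise. In particular, $H$ is accessible from every label. So the largest expected hitting time $M$ of $H$ is finite, and
$$M\le Cg^2+1+(1-c_0)M.$$
This gives $M\le C\ell^2$. The expected return time to label $q$ is at most $1+\pi M$. By Kac's formula it equals $1/\nu(H)$, which proves (8). ∎

### A.5 Proof of Theorem 4.1

**Upper bounds.** Part (a) follows from (1) and Markov's inequality.

The density of $\kappa Z$ relative to that of $Z$ is $\kappa^{-D}e^{(1-\kappa^{-2})\|z\|^2/2}$. Thus, for $\kappa\ge1$, $R>0$ and measurable $0\le f\le M$,
$$\mathbb Ef(\mathcal E_\kappa)\le\kappa^{-D}e^{(1-\kappa^{-2})R^2/2}\,\mathbb Ef(\mathcal E_1)+M\,\mathbb P(\kappa\|Z\|>R).\tag{11}$$
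Take $R^2=4\log t$, so that the last probability is $t^{-2/\kappa^2+o(1)}$. The choice $f=\mathbf 1_{[t,\infty)}$ proves the upper bound in (b).

In (c), scaling to unit noise turns the unit ball into the ball of radius $t=1/\sigma$. Then $\mathcal E_\kappa\le2t$ almost surely. The choice $f(x)=\min(x^2,4t^2)$ gives $\mathbb E\,\mathcal E_\kappa^2\le t^{2-2/\kappa^2+o(1)}$. Scaling back multiplies this by $\sigma^2$.

**Lower bounds.** Apply Proposition 5.4 with
$$d=2,\quad n=D-2,\quad B=1,\quad\rho=\rho'=0,\quad s=u\ell,\quad0\le u\le\ell.$$
By (6) and (7), $\bar\Phi(u)\le\pi\le e^{-u^2/2}$. By continuity we may choose $u$ with $\pi=\ell^{-2}$. Then $u\le2\sqrt{\log\ell}$, and (8) gives $\nu(H)\ge c$.

If $Y\in H$ and the output is outside $H$, the error is at least $\ell$. Using (7) at level $\kappa$, we obtain
$$\mathbb P(\mathcal E_1\ge\ell)\ge c\ell^{-2},\qquad\mathbb P(\mathcal E_\kappa\ge\ell)\ge c\,\bar\Phi(u/\kappa)\ge\ell^{-2/\kappa^2+o(1)}.$$

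For (a) and (b), take $\theta=1$ and the smallest $\ell\in\mathcal G$ with $\ell\ge t$. Then $\ell\le Ct$. For $\kappa>1$, the mean squared error is at least $\ell^{2-2/\kappa^2+o(1)}$, which is unbounded.

For (c), take the largest $\ell\in\mathcal G$ for which the radius $C\ell^{1+\theta}$ is at most $1/\sigma$. After scaling back, the mean squared error is at least
$$\sigma^{\,2-(2-2/\kappa^2)/(1+\theta)+o(1)}.$$
Since $\theta>0$ is arbitrary, (c) follows. ∎

### A.6 Proof of Theorem 4.2

**Part (a).** Choose $\delta\in(0,1)$ with $\kappa-3\delta>1$ and $I(\kappa-3\delta)>\gamma$. Apply Proposition 5.4 with $d=3$, $n=D-3$ and
$$B=4\kappa^2/\delta^2,\qquad\rho=\kappa\ell/\delta,\qquad\rho'=0,\qquad s=\rho(\kappa-2\delta)\sqrt n.$$
Take the largest $\ell\in\mathcal G$ for which the radius bound in the proposition is at most $\Delta$. Then $\ell\asymp\Delta$. If the constant in the assumption $\Delta^2\ge CD$ is large enough, then $\ell\ge\kappa\sqrt n$. The left side of (5) is then at most $\rho(\rho+3\ell)\le4\rho^2=B\ell^2$, as required.

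Suppose $\|\zeta\|\le\kappa\sqrt n$. Then $\|\zeta\|\le\ell$ and $\ell\|\zeta\|\le\delta\rho\sqrt n$. So (6) and (7) give
$$\|x''\|<(\kappa-3\delta)\sqrt n\ \Longrightarrow\ T^*(x)\in H,$$
$$\|x''\|>(\kappa-\delta)\sqrt n\ \Longrightarrow\ T^*(x)\notin H.$$

At the training level, $(\zeta,x'')=(Z',Z'')$. Chernoff's bound gives $\mathbb P(\|Z''\|\ge t\sqrt n)\le e^{-nI(t)}$ for $t>1$. Since $Z'$ has dimension three and $I(\kappa)<\kappa^2/2$, for large $n$ we get
$$\pi\le e^{-nI(\kappa-3\delta)}+\mathbb P(\|Z'\|>\kappa\sqrt n)\le2e^{-nI(\kappa-3\delta)}.$$
Because $\ell^2\le Ce^{\gamma D}$, (8) yields $\nu(H)\ge1-e^{-cD}$.

At level $\kappa$, $(\zeta,x'')=(\kappa Z',\kappa Z'')$. With probability at least $1-e^{-cD}$, we have $\|\zeta\|\le\kappa\sqrt n$ and $\|x''\|>(\kappa-\delta)\sqrt n$. If also $Y\in H$, the error is at least $\ell\ge c\Delta$.

**Part (b).** Use (11) with $R^2=(1+\delta)\kappa^2D$. Together with (1), it gives
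$$\mathbb P(\mathcal E_\kappa^2\ge e^{\gamma D})\le4D\exp\Big(D\Big[I(\kappa)+\frac{\delta(\kappa^2-1)}2-\gamma\Big]\Big)+\mathbb P\big(\|Z\|^2>(1+\delta)D\big).$$
For a small fixed $\delta>0$, both terms tend to zero. ∎

### A.7 Proof of Theorem 4.3

**Part (a).** We first show that every convex $f:\mathbb R^D\to\mathbb R$ and every subgradient $\xi$ of $f$ at $0$ satisfy
$$\|\xi\|^2\le\frac{C_0D}{\log(2D)}\,\mathbb E\|\nabla f(Z)\|^2.\tag{12}$$
The claim is trivial if $\xi=0$ or if the expectation is zero or infinite. Otherwise, normalize the expectation to be $1$. Convexity gives
$$f(0)+\langle\xi,Z\rangle\le f(Z)\le f(0)+\langle\nabla f(Z),Z\rangle.$$
The right inequality and Cauchy–Schwarz give $\mathbb Ef(Z)\le f(0)+\sqrt D$. The left one then gives
$$f(Z)-\mathbb Ef(Z)\ge\langle\xi,Z\rangle-\sqrt D.$$
By the Gaussian Poincaré inequality, $\operatorname{Var}f(Z)\le1$. Chebyshev's inequality now yields
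$$\bar\Phi\big(3\sqrt D/\|\xi\|\big)\le\mathbb P\big(f(Z)-\mathbb Ef(Z)\ge2\sqrt D\big)\le\frac1{4D}.$$
Hence $3\sqrt D/\|\xi\|\ge c\sqrt{\log(2D)}$, which is (12).

Write $T^*=\nabla\phi$ and $t=\sqrt{1-\kappa^2}$. Fix $y$ and a point $x$ where $\phi$ is differentiable. Applying (12) to $f(z)=t^{-1}\phi(x+tz)-\langle y,z\rangle$ gives
$$\|T^*(x)-y\|^2\le\frac{C_0D}{\log(2D)}\,\mathbb E\|T^*(x+tZ)-y\|^2.$$
Average over $y=Y$ and $x=Y+\kappa\widetilde Z$, where $\widetilde Z$ is an independent standard Gaussian. Since $\kappa\widetilde Z+tZ$ is standard Gaussian, this proves (a).

**Part (b).** Put
$$r=\tfrac12\big(\sqrt2+\sqrt{1+\kappa^2}\big),\qquad\delta=\tfrac12\big(\sqrt2-\sqrt{1+\kappa^2}\big)>0.$$
Apply Proposition 5.4 with
$$d=3,\quad n=D-3,\quad B=1,\quad\rho=0,\quad\rho'=\sqrt n,\quad s=-rn.$$
Let $\ell$ be the largest element of $\mathcal G$ below $c_1\Delta$, for a small constant $c_1=c_1(\kappa)$. If the constant $C$ in the theorem is then taken large enough, we have $\ell\ge c\Delta$, the support has radius at most $\Delta$, and
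$$2\sqrt n\le\ell\le\frac{\delta n}{8\sqrt{\log n}}.$$
The left inequality implies (5).

Suppose $\|\zeta\|<4\sqrt{\log n}$, so that $\|\zeta\|\le\ell$ and $\ell\|\zeta\|<\delta n/2$. Then (6) and (7) give
$$\|x''\|\ge(r+\delta/2)\sqrt n\ \Longrightarrow\ T^*(x)\in H,$$
$$\|x''\|\le(r-\delta/2)\sqrt n\ \Longrightarrow\ T^*(x)\notin H.$$

Start from a point of $H$ and add noise of level $t\in\{1,\kappa\}$. For large $n$, the assumption on $\zeta$ fails with probability at most $n^{-7}$. By Gaussian concentration, $\|x''\|$ is within $\delta\sqrt n/2$ of $\sqrt{(1+t^2)n}$ except with probability $e^{-cn}$. This central value is $(r+\delta)\sqrt n$ for $t=1$ and $(r-\delta)\sqrt n$ for $t=\kappa$.

The case $t=1$ gives $\pi\le2n^{-7}$, so $\nu(H)\ge1-Cn^{-5}$ by (8). The case $t=\kappa$ then gives, for large $D$,
$$\mathbb P(\mathcal E_\kappa\ge\ell)\ge1-Cn^{-5}-2n^{-7}\ge1-1/D.$$

The last claim of the theorem follows from (a), (1), and (b) with $\Delta^2=D^2/\log D$. ∎

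### A.8 Proof of Proposition 4.4

**Part (a).** Put $N=\kappa Z$. Partition $\mathbb R^D$ into unit lattice cubes, and let $Q(Y)$ be the cube containing $Y$. The normalizing constant of the posterior satisfies
$$\int e^{-\|y-Y-N\|^2/2}\,d\nu(y)\ge\nu(Q(Y))\,e^{-D-\|N\|^2}.$$
Also $\|y-Y-N\|^2\ge\frac12\|y-Y\|^2-\|N\|^2$ for every $y$. Hence
$$\mathbb E\Big[e^{\|\widehat Y-Y\|^2/8-3\|N\|^2/2}\,\Big|\,Y,N\Big]\le\frac{e^D}{\nu(Q(Y))}\int e^{-\|y-Y\|^2/8}\,d\nu(y).$$
Integrating cube by cube bounds the expectation of the right side by
$$e^D\sup_y\sum_Q\sup_{y'\in Q}e^{-\|y-y'\|^2/8}\le e^D\big(2+\sqrt{8\pi}\big)^D\le e^{3D}.$$
This is the first claim. The second follows by Jensen's inequality.

**Part (b).** In dimension one, $T^*$ is nondecreasing and is optimal for every convex cost of the displacement (Santambrogio, 2015, Theorem 2.9). Define
$$M(y)=\mathbb E\exp\big(|T^*(y+Z)-y-Z|^2/4\big).$$
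Comparison with the coupling $(X,Y)$ gives $\mathbb EM(Y)\le\mathbb Ee^{Z^2/4}=\sqrt2$.

Let $x=y+N$ and $b=|T^*(x)-x|$. By monotonicity, the absolute displacement is at least $(b-1)_+$ throughout one of the intervals $[x,x+1]$ and $[x-1,x]$. Each of them has $\mathcal N(y,1)$ probability at least $\frac13e^{-(|N|+1)^2/2}$. Therefore
$$(b-1)_+^2\le4\log M(y)+2(|N|+1)^2+4\log3.$$
Average over $y=Y$ and $N=\kappa Z$, and apply Jensen's inequality to $\log M(Y)$. Since $\mathcal E_\kappa\le b+|N|$, the claim follows. ∎
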